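# Sharp Worst-Case Forecast Horizons for Continuous-Time Production Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility makes $n$ products over an infinite horizon, at rates in a compact, convex, down-closed set $U$ with non-empty interior. It must meet a demand whose rate lies in $\sigma U$, where $0<\sigma\le 1$. Production costs are linear, holding costs are proportional to the $\lambda$-th powers of the inventories with $\lambda\ge2$, and both are discounted at rate $\rho$. The cost coefficients are arbitrary non-negative continuous functions within fixed bounds, and the holding coefficients stay away from zero. We show that the worst-case forecast needed to determine the optimal plan within $\delta$ on a fixed initial interval has length $(\kappa/\rho)\log(1/\delta)+O(1)$. If no choice of units makes $U$ a polymatroid, then $\kappa=\lambda+1$. Otherwise $\kappa=\lambda-1$, except that $\kappa=\lambda$ when $\sigma=1$ and $U$ is not a box. The stopping rule of Schochetman and Smith, run with the uniform bound on tail costs, always has worst-case coefficient $\lambda+1$. It is therefore worst-case optimal, up to an additive constant, exactly when $U$ is not a scaled polymatroid.

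**Keywords:** infinite horizon optimization, production control, forecast horizon, stopping rule, lower bound, polymatroid

**AMS subject classification:** primary 90B30; secondary 90C31, 49K40

## 1. Introduction

We study the production control problem

$$\min\Big\{\int_0^\infty \mathrm e^{-\rho t}\Big(\sum_{i=1}^n h_i\,(y_i-D_i)^\lambda+p\cdot y'\Big)\mathrm dt:\ y(0)=0,\ y'(t)\in U,\ y\ge D\Big\}.\qquad(\mathcal P)$$

Here $y$ is cumulative production, $D$ is cumulative demand, $h$ and $p$ are time-varying cost coefficients, and $U$ is the set of attainable production rates. The case $U=[0,M]$, without revenues, is the application to which Schochetman and Smith [12] apply their finite algorithm. That algorithm solves longer and longer truncations of $(\mathcal P)$. It halts when every plan far from the current optimum on $[0,\tau]$ is too expensive for later costs to make up the difference.

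The termination proof in [12] uses compactness and gives no rate. It leaves open whether the algorithm asks for more of the future than is necessary. We answer this in the worst case, for $\lambda\ge2$, demand rates in $\sigma U$, and continuous cost coefficients within fixed bounds, with $h$ bounded away from zero. The best possible procedure needs a forecast of length $(\kappa/\rho)\log(1/\delta)+O(1)$ to reach accuracy $\delta$, where $\kappa$ is given in table 1.

**Table 1.** The coefficient $\kappa$.

| Capacity set $U$ | $\sigma<1$ | $\sigma=1$ |
|---|---|---|
| box (in particular, one product) | $\lambda-1$ | $\lambda-1$ |
| any other scaled polymatroid | $\lambda-1$ | $\lambda$ |
| not a scaled polymatroid | $\lambda+1$ | $\lambda+1$ |

The rule of [12] has coefficient $\lambda+1$ in every case. For one product and quadratic holding costs, its worst-case forecast is asymptotically three times longer than necessary. Our main result is the lower bound in the last row. It shows that, already for two products sharing two resources, it can be impossible to save more than a constant on the worst-case forecast of the rule. The examples exploit unequal rates of transformation between products. A stock held at time $\tau$ is quickly exchanged for a much smaller one, which is cheap to carry, and is then made to grow at the rate of interest until it is needed.

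Planning horizons for convex production problems go back to Modigliani and Hohn [10]. For one product in discrete time, Smith and Zhang [14] and Ghate and Smith [6] give closed-form forecast horizons. Lortz et al. [9] characterize when an optimal first decision can be finitely detected. Exponential decay of the influence of distant data is proved by Na and Anitescu [11] under uniform second-order and controllability conditions, and by Shin and Zavala [13] for linear programs with uniformly well-conditioned bases. Couthures et al. [2] compute the exact worst-case horizon sensitivity of unconstrained linear-quadratic regulators. We know of no earlier matching bounds for a constrained multiproduct problem such as $(\mathcal P)$.

Several of our tools have precedents. Inequality (7) below is a polymatroid analogue of the ripple theorem of Granot and Veinott [7], whose theory Ciurria-Infosino et al. [1] apply to multiproduct planning. Harks et al. [8] show that submodularity is necessary for certain sensitivity bounds in static separable optimization. Passing from integral to uniform error through a Lipschitz bound is familiar from Dontchev and Hager [3]. Choosing units by multiplying exchange ratios around cycles is familiar from the theory of circuit imbalances (Ekbatani et al. [4]).

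Section 2 formulates the problem and finds the worst-case stopping index of the rule of [12]. Section 3 proves faster convergence for polymatroids. Section 4 shows that every other capacity set allows a stock to be multiplied, and section 5 constructs the examples. Section 6 draws the conclusions for finite algorithms.

## 2. Problem formulation and the Stopping Rule

Let $U\subseteq\mathbb R^n_+$ be compact and convex with non-empty interior. We assume that it is *down-closed*, i.e., $0\le x\le z\in U$ implies $x\in U$. Fix $0<\sigma\le1$, $\lambda\ge2$, $0<\underline h\le\bar h$, and positive numbers $\rho,\bar p,\tau$. Choose $0<l\le L$ with $[0,l]^n\subseteq U\subseteq[0,L]^n$. The letter $C$ denotes positive constants that depend only on these parameters and may change from line to line.

We write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $|x|=\max_i|x_i|$. We also put $Q=[0,\tau]$ and $\|u\|_Q=\max_{t\in Q}|u(t)|$.

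**Assumptions.** An *instance* is a triple of functions $D,h,p:\mathbb R_+\to\mathbb R^n$ with the following properties.

1. $D(t)=\int_0^td(s)\,\mathrm ds$, where $d$ is measurable and $d(s)\in\sigma U$.
2. $h$ and $p$ are continuous, with $\underline h\le h_i\le\bar h$ and $0\le p_i\le\bar p$.

A *plan* is a Lipschitz function $y$ with $y(0)=0$ and rate $z=y'\in U$ almost everywhere. Its *inventory* is $\theta=y-D$. Let $X_m$ be the set of plans with $\theta\ge0$ on $[0,m]$, and define

$$c_m(y)=\int_0^m\mathrm e^{-\rho t}\Big(\sum_ih_i\theta_i^\lambda+p\cdot z\Big)\mathrm dt,\qquad y\in X_m .$$

For $m=\infty$ we write $X$ and $c$, and we let $H(y)$ be the holding part of $c(y)$. Note that $D\in X$.

These sets are compact, and these costs continuous, under uniform convergence on compacta. By strict convexity, $c$ has a unique minimizer $y^*$ on $X$, and the minimizer $y_m^*$ of $c_m$ on $X_m$ is unique on $[0,m]$. The optimal values satisfy $c_m^*\le c_{m+1}^*\le c^*$.

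**Lemma 2.1.** Let $m\ge\tau$ and $a_m=n\bar pL\,\mathrm e^{-\rho m}/\rho$. Then:

(i) $y_m^*(m)=D(m)$ and $c^*-c_m^*\le a_m$.

(ii) For $y\in X_m$ and $u=y-y_m^*$,

$$c_m(y)-c_m^*\ \ge\ \underline h\int_0^m\mathrm e^{-\rho t}|u|^\lambda\,\mathrm dt\ \ge\ C^{-1}\|u\|_Q^{\lambda+1}.$$

*Proof.* (i) Replacing $y_i$ by $\min\{y_i,D_i(m)\}$ keeps a plan in $X_m$ and does not raise $c_m$. Uniqueness gives the first claim. Continuing $y_m^*$ after time $m$ at rate $d$ gives the second.

(ii) Since $s\mapsto s^{\lambda-1}$ is superadditive,

$$s^\lambda-r^\lambda-\lambda r^{\lambda-1}(s-r)\ge|s-r|^\lambda,\qquad r,s\ge0 .$$

The derivative of $c_m$ at $y_m^*$ in the direction $u$ is non-negative, so the first inequality follows. For the second, $u$ is $L$-Lipschitz and $u(0)=0$. Hence $|u|\ge\|u\|_Q/2$ on a subinterval of $Q$ of length $\|u\|_Q/(2L)$. □

Since $c_m(y^*)\le c^*$, we obtain

$$\|y^*-y_m^*\|_Q\le C\mathrm e^{-\rho m/(\lambda+1)}.\tag{1}$$

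For $m\ge\tau$, all minimizers of $c_m$ agree on $Q$, so the Policy Criterion of [12] holds automatically. Put

$$M_Q(\delta,m)=\inf\{c_m(y):\ y\in X_m,\ \|y-y_m^*\|_Q\ge\delta\}.$$

The rule of [12] then takes the following form.

**Stopping Rule.** Return $y_m^*$ for the first integer $m\ge\tau$ such that $M_Q(\delta/3,m)-c_m^*>2a_m$.

The output is within $\delta$ of $y^*$ on $Q$, because $c_m(y^*)\le c_m^*+a_m$. Let $m_{\rm stop}(\delta)$ be the supremum of the stopping index over all instances.

**Theorem 2.2.** As $\delta\to0$,

$$m_{\rm stop}(\delta)=\frac{\lambda+1}{\rho}\log\frac1\delta+O(1).$$

*Proof.* By lemma 2.1, the rule has stopped once $2a_m<C^{-1}\delta^{\lambda+1}$.

For the converse, take $p=0$ and $d=\sigma le_1/2$, so that $y_m^*=D$ and $c_m^*=0$. Produce at rate $2d$ until the inventory reaches $\delta/3$, stay idle until it is used up, and then produce at rate $d$. For small $\delta$, this plan shows that $M_Q(\delta/3,m)\le C\delta^{\lambda+1}$. The rule cannot stop before $2a_m$ falls below that number. □

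To compare the rule with arbitrary procedures, we measure how much a forecast of length $T$ leaves undetermined. Define

$$E(T)=\sup\|y^*-\hat y^*\|_Q,$$

where $y^*,\hat y^*$ range over the optimal plans of pairs of instances that agree on $[0,T]$. The function $E$ is non-increasing.

## 3. Policy convergence for polymatroids

A *polymatroid* is a set $\{z\ge0:\sum_{i\in S}z_i\le R(S),\ \forall S\}$, where $R$ is non-decreasing and submodular and $R(\emptyset)=0$. We call $U$ a *scaled polymatroid* if it becomes a polymatroid when its coordinates are multiplied by suitable positive numbers.

We use only the following known characterization: a down-closed polytope in $\mathbb R^n_+$ is a polymatroid if and only if each edge is parallel to some $e_i$ or $e_i-e_j$ (see Topkis [15] and Fujishige [5, section 17]).

A change of units merely changes the bounds on $h$ and $p$. In the proofs of this section we may therefore take $U$ to be a polymatroid.

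**Lemma 3.1.** Let $z$ and $z'$ maximize $q\cdot x$ and $(q+w)\cdot x$, respectively, over a polymatroid $U$. Let $\psi:\mathbb R\to\mathbb R$ be non-decreasing with $\psi(0)=0$, and apply it to vectors componentwise. Then $\psi(w)\cdot(z'-z)\ge0$.

*Proof.* For an edge vector $f$, the inequality $w\cdot f\le0$ implies $\psi(w)\cdot f\le0$. Hence a vertex that maximizes $w$ on a face also maximizes $\psi(w)$ there. By convexity, this holds for every maximizer. The same is true of minimizers.

Let $G_s$ be the face on which $q+sw$ is maximal. Choose $0=s_0<\dots<s_r=1$ so that $G_s$ is constant on each $(s_{j-1},s_j)$, and pick $x^j$ in that face. Put $x^0=z$ and $x^{r+1}=z'$. Then $x^j,x^{j+1}\in G_{s_j}$. For $j<r$ the point $x^{j+1}$ maximizes $w$ on $G_{s_j}$, while $x^r$ minimizes $w$ on $G_1$. Thus $\psi(w)\cdot x^j$ is non-decreasing in $j$. □

We discretize time in order to have ordinary Lagrange multipliers. For integers $m\ge1$ and $N\ge2$, put $\Delta=1/N$, $t_k=k\Delta$, $K=Nm$, and

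$$d_k=(1-\Delta)\big(D(t_k)-D(t_{k-1})\big),\qquad p_k=\mathrm e^{-\rho t_k}p(t_k),\qquad \eta_{ik}=\int_{t_{k-1}}^{t_k}\mathrm e^{-\rho t}h_i\,\mathrm dt .$$

The problem $(\mathcal P_m^N)$ is

$$\min\Big\{\sum_{k=1}^{K}\Big(\sum_i\eta_{ik}\theta_{ik}^\lambda+p_k\cdot z_k\Big):\ \theta_0=0,\ \ \theta_k=\theta_{k-1}+z_k-d_k\ge0,\ \ z_k\in\Delta U\Big\}.$$

As $N\to\infty$, its optimal cumulative production, linearly interpolated, tends to $y_m^*$ uniformly on $[0,m]$. Indeed, the samples of $y_m^*$ are feasible, every limit of the interpolants is feasible on $[0,m]$, and the discrete objective converges along uniformly convergent sequences of plans. Every limit is therefore optimal.

At the optimum, $\theta_K=0$. Otherwise the last production of a leftover product could be reduced. The constraints are polyhedral, so there are multipliers $\xi_k$ and $\mu_k\ge0$, with $\xi_{K+1}=0$, such that

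$$z_k\text{ maximizes }(\xi_k-p_k)\cdot z\text{ on }\Delta U,\qquad \xi_{i,k+1}-\xi_{ik}=\lambda\eta_{ik}\theta_{ik}^{\lambda-1}-\mu_{ik},\qquad\mu_{ik}\theta_{ik}=0.\tag{2}$$

**Lemma 3.2.** Suppose that $\sigma<1$ or that $U$ is a box. Then the multipliers of $(\mathcal P_{m+1}^N)$ satisfy $|\xi_{K+1}|\le C\mathrm e^{-\rho m}$, where $K=Nm$.

*Proof.* Write $\beta=\mathrm e^{-\rho m}$. Here $\theta_{K+N}=0$ and $\xi_{K+N+1}=0$. Consequently $|\theta_k|\le2L$ for $k\ge K-N$, and (2) gives

$$\xi_{ij}\le\xi_{ik}+C\beta,\qquad K-N<k\le j\le K+N+1.\tag{3}$$

In particular, $\xi_{ik}\ge-C\beta$ in this range. It remains to bound $\xi_{i,K+1}$ from above.

Let $\sigma<1$ and $K-N<k\le K+N$. The point $d_k+(1-\sigma)\Delta le_i$ lies in $\Delta U$, as does $d_k$. Comparing both with $z_k$ in (2), we find

$$\xi_k\cdot(z_k-d_k)\ge(1-\sigma)\Delta l\max\{\xi_{ik},0\}-C\Delta\beta .$$

Since $(\xi_{k+1}-\xi_k)\cdot\theta_k\ge0$, the left side is at most $\xi_{k+1}\cdot\theta_k-\xi_k\cdot\theta_{k-1}$. These differences sum to $-\xi_{K-N+1}\cdot\theta_{K-N}\le C\beta$. Hence $\sum_k\Delta\max\{\xi_{ik},0\}\le C\beta$. Some $k\in(K-N,K]$ therefore has $\xi_{ik}\le C\beta$, and (3) gives the bound.

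Now let $U$ be a box. If $\xi_{ik}>\bar p\beta$ with $K<k\le K+N$, then product $i$ is made at full capacity in period $k$. Thus $z_{ik}>d_{ik}$, so $\theta_{ik}>0$ and $\xi_{i,k+1}\ge\xi_{ik}$. By induction $\xi_{i,K+N+1}>0$, a contradiction. □

**Theorem 3.3.** Let $U$ be a scaled polymatroid. Put $\kappa=\lambda-1$ if $\sigma<1$ or $U$ is a box, and $\kappa=\lambda$ otherwise. Then, for every instance and every integer $m\ge\tau+2$,

$$\|y^*-y_m^*\|_Q\le C\mathrm e^{-\rho m/\kappa}.$$

*Proof.* Subtract the inventories and multipliers of $(\mathcal P_m^N)$ from those of $(\mathcal P_{m+1}^N)$, and call the differences $u_k$ and $w_k$. By (2),

$$u_{ik}(w_{i,k+1}-w_{ik})\ge\lambda\eta_{ik}|u_{ik}|^\lambda,\qquad k\le K.\tag{4}$$

Lemma 3.1 gives $\psi(w_k)\cdot(u_k-u_{k-1})\ge0$. Summing by parts, and using the signs supplied by (4), we obtain

$$\sum_{j\le k}\sum_i|u_{ij}|\,\big|\psi(w_{i,j+1})-\psi(w_{ij})\big|\le u_k\cdot\psi(w_{k+1}),\qquad k\le K.\tag{5}$$

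We make three choices of $\psi$. Note from (4) that $w_{ij}\ne w_{i,j+1}$ whenever $u_{ij}\ne0$.

First, let $\psi$ be a step function with a single unit jump, placed at a non-zero point strictly between these two values. Then $|\psi|\le1$, and (5) gives $|u_j|\le n|u_k|$ for $j\le k\le K$.

Second, put $\varepsilon=|w_{K+1}|$. Let $\psi$ vanish on $[-\varepsilon,\varepsilon]$ and increase strictly elsewhere. For $k=K$ the right side of (5) is zero. Hence $|w_{i,j+1}|\le\varepsilon$ whenever $u_{ij}\ne0$.

Third, let $\psi$ be the identity. Together with (4) and the preceding conclusion, this gives

$$\lambda\sum_{j\le k}\sum_i\eta_{ij}|u_{ij}|^\lambda\le n\varepsilon|u_k|.\tag{6}$$

Let $N\to\infty$ and put $u=y_{m+1}^*-y_m^*$. The first choice yields

$$|u(s)|\le n|u(t)|,\qquad 0\le s\le t\le m,\tag{7}$$

and hence

$$\mathrm e^{-\rho t}|u(t)|^\lambda\le C\int_0^{t+1}\mathrm e^{-\rho s}|u(s)|^\lambda\,\mathrm ds,\qquad t\le m-1.\tag{8}$$

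Since $c_m(y_{m+1}^*)\le c^*$, lemma 2.1 bounds this integral by $Ca_m$. Thus $\|u\|_Q\le C\mathrm e^{-\rho m/\lambda}$.

If $\sigma<1$ or $U$ is a box, then (6) and lemma 3.2 bound the integral by $C\mathrm e^{-\rho m}|u(t+1)|$. The numbers

$$B_t=|u(t)|\,\mathrm e^{\rho(m-t)/(\lambda-1)},\qquad t=0,\dots,m,$$

therefore satisfy $B_t^\lambda\le CB_{t+1}$. Also $B_m\le L$, by lemma 2.1(i). Backward induction gives $B_t\le\max\{L,C^{1/(\lambda-1)}\}$. Taking $t=\lceil\tau\rceil$ and using (7), we get $\|u\|_Q\le C\mathrm e^{-\rho m/(\lambda-1)}$.

In either case, sum the bound over $m,m+1,\dots$ and use the convergence in (1). □

## 4. Conversions of stock

When demand lies on a face of $U$, producing at another point of that face exchanges one stock for another. We show that such exchanges can multiply a stock unless $U$ is a scaled polymatroid.

Suppose first that $U$ is a polytope. We say that $x\in\mathbb R^n_+$ is *converted* into $x'\in\mathbb R^n_+$ at prices $w\in\mathbb R^n$ if $x'-x$ is parallel to a face of $U$ on which $w\cdot z$ is constant. A *chain* is a sequence of conversions $x^{k-1}\to x^k$ at prices $w^k$, $k=1,\dots,r$, such that $w^1\cdot x^0>0$ and

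$$w_i^{k+1}=w_i^k\quad\text{whenever }x_i^k>0,\qquad 1\le k<r.\tag{9}$$

Thus only the prices of absent products may change, and the *value* $w^k\cdot x^{k-1}=w^k\cdot x^k$ is independent of $k$.

A chain can be reversed. Its stocks and its prices can be multiplied by independent positive constants. Consequently, chains between single-product stocks can be concatenated. A *lever* is a chain from $e_i$ to $ge_i$ with $g\ne1$.

**Example 4.1** (Two products, two resources). Let

$$U=\{z\ge0:\ 2z_1+z_2\le3,\ z_1+2z_2\le3\}.$$

The first resource converts $e_1$ into $2e_2$ at prices $(1,\tfrac12)$. The second converts $2e_2$ into $4e_1$ at prices $(\tfrac14,\tfrac12)$. This is a lever with $g=4$.

**Lemma 4.2.** If the polytope $U$ has no lever, then it is a scaled polymatroid.

*Proof.* If a chain leads from $e_i$ to $g_{ij}e_j$, the absence of levers makes $g_{ij}$ unique, and $g_{ij}g_{jk}=g_{ik}$. We may therefore choose units in which all the $g_{ij}$ that are defined equal 1.

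A facet not contained in a coordinate hyperplane has an outer normal $\omega\ge0$. Let $S$ be the support of $\omega$. The points of the facet that vanish off $S$ form a face $G$. By down-closedness, $G$ is the projection of the facet onto the coordinates in $S$. It is thus parallel to every $f$ supported in $S$ with $\omega\cdot f=0$.

Call $i,j$ *neighbors* if they lie in one such $S$. Then $e_i\to(\omega_i/\omega_j)e_j$ is a chain at prices $\omega$, so $\omega_i=\omega_j$. Hence $\mathbf 1\cdot z$ is constant on $G$. Moving a unit of stock between neighbors is therefore a conversion at prices $\mathbf 1$, whatever else is in stock.

The facet inequalities express $U$ as a Cartesian product over the components of the neighbor graph. So the support of an edge vector lies in a single component.

Let $[v,v+f]$ be an edge, where $f$ has at least two non-zero entries. Then $f$ has entries of both signs. For if $f\ge0$ and $f_i>0$, the points $v+f_ie_i$ and $v+f-f_ie_i$ lie in $U$ and off the edge, although their midpoint lies on it. The case $f\le0$ is symmetric.

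Write $f=f^+-f^-$, and let $f_i>0>f_k$. A product with price zero can be added to or removed from stock, by a conversion along the edge of $U$ on its coordinate axis. At the fixed prices $e_i/f_i+e_k/|f_k|$ we thus have a chain

$$|f_k|e_k\to\dots\to f^-\to f^+\to\dots\to f_ie_i .$$

Hence $f_i=|f_k|$, and we may rescale $f$ to lie in $\{0,\pm1\}^n$.

If $f$ has three or more non-zero entries, we may assume $f_i=f_j=1$ and $f_k=-1$. The same construction, at prices $e_i+e_j+2e_k$, leads from $e_k$ to $e_i+e_j$. Condition (9) now permits a change to prices $\mathbf 1$. Moving both units to $k$ along paths of neighbors gives $2e_k$, which is a lever. This contradiction shows that every edge is parallel to some $e_i$ or $e_i-e_k$. □

The next result records what the examples require. It also covers curved sets, where conversion involves a small loss.

**Proposition 4.3.** Suppose that $U$ is not a scaled polymatroid. After renumbering the products, there are $g>1$, $K\ge0$, and two sequences $x^0=e_1,x^1,\dots,x^r$ in $\mathbb R^n_+$: an *expanding* one with $x^r=ge_1$, and a *contracting* one with $x^r=e_1/g$. Each has vectors $w^k,\nu^k\in\mathbb R^n$ and $v^k\in U$, $k=1,\dots,r$, such that:

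(i) $w^k\cdot x^{k-1}=w^k\cdot x^k=1$, and (9) holds.

(ii) $v^k$ maximizes both $\nu^k\cdot z$ and $(\nu^k+w^k)\cdot z$ over $U$.

(iii) For all small $\alpha>0$, the vector $f^k_\alpha=(1-K\alpha)x^k-x^{k-1}$ satisfies $v^k+\alpha f_\alpha^k\in U$ and $\nu^k\cdot f^k_\alpha=0$.

*Proof.* If $U$ is a polytope, use a lever and its reverse, each normalized to start at $e_1$ with value 1. Take $K=0$. Choose $v^k$ in the relative interior of the face used at step $k$. Let $\nu^k$ be a large multiple of a vector whose set of maximizers is exactly that face.

Suppose that $U$ is not a polytope. Call a boundary point *regular* if it lies on a Euclidean ball contained in $U$. Such a point has only one supporting hyperplane. Regular points are dense in the boundary, since a boundary point nearest to an interior point is regular. If there were only finitely many of their supporting hyperplanes, these would cover the boundary and $U$ would be a polytope.

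Apart from coordinate hyperplanes, they all have non-negative outer normals. So there are regular points $v,v'$ whose unit normals $\omega,\omega'\ge0$ have the same support and are not proportional. Renumber so that this support contains 1 and 2 and

$$g=\frac{\omega_1\omega_2'}{\omega_2\omega_1'}>1 .$$

Take $x^1=(\omega_1/\omega_2)e_2$ and $x^2=ge_1$, together with

$$v^1=v,\quad v^2=v',\quad w^1=\frac{\omega}{\omega_1},\quad w^2=\frac{\omega_2\,\omega'}{\omega_1\omega_2'},\quad\nu^1=\nu^2=0 .$$

Then (i) and (ii) hold. An inner ball of radius $r_0$ at $v$ contains $v+f$ whenever $\|f\|_2^2\le-2r_0\,\omega\cdot f$. For $f=\alpha f^1_\alpha$ and $K\alpha\le1$, the left side is at most $\alpha^2(\|x^0\|_2+\|x^1\|_2)^2$. The right side equals $2r_0K\alpha^2\omega_1$. Hence (iii) holds for large $K$, and likewise at $v'$. Interchanging $v$ and $v'$ gives the contracting sequence. □

**Remark.** In either sequence, every product is absent from at least one of $x^1,\dots,x^r$. This is clear for $i\ne1$. If product 1 were always present, its price would be constant by (9), and (i) would force $g=1$.

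## 5. Lower bounds on policy convergence

Each bound below is proved with two instances, A and B. They have the same costs for all time and the same demand up to time $T$. The coefficient $h$ may be any admissible function, for example a constant. We begin with the two simpler bounds.

**Proposition 5.1.** For every $U$ and $\sigma$, and all large $T$,

$$E(T)\ge C^{-1}\mathrm e^{-\rho T/(\lambda-1)}.$$

*Proof.* Let $p=0$ on $[0,\tau/2]$ and $p=\bar p\mathbf 1$ on $[\tau,\infty)$, with linear interpolation in between. Instance A has no demand, so its optimal plan is zero. Instance B has $d=\sigma le_1$ on $[T,T+1]$ and no other demand. For $y$ feasible in B, integration by parts gives

$$c(y)\ge\bar p\rho\int_\tau^\infty\mathrm e^{-\rho t}\big(y_1(t)-y_1(\tau)\big)\mathrm dt\ge c(D)-\bar p\,\mathrm e^{-\rho T}y_1(\tau).$$

On the other hand, make a small amount $x$ during $[0,\tau/2]$, and then follow $y_1=\max\{x,D_1\}$. This costs at most

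$$c(D)-\bar p\,\mathrm e^{-\rho(T+1)}x+\bar hx^\lambda/\rho .$$

Choose $x^{\lambda-1}=\rho\bar p\,\mathrm e^{-\rho(T+1)}/(2\bar h)$. Comparing the two bounds gives $y_1^*(\tau)\ge\mathrm e^{-\rho}x/2$. □

**Proposition 5.2.** If $\sigma=1$ and $U$ is a polytope other than a box, then, for all large $T$,

$$E(T)\ge C^{-1}\mathrm e^{-\rho T/\lambda}.$$

*Proof.* Some facet has a normal $\omega\ge0$ with two positive entries, say $\omega_1,\omega_2$. Let $v$ be in its relative interior. Put $d=v$ on $[\tau,T)$ in A, and on $[\tau,T+1)$ in B, with no other demand.

Let $\beta=\bar p\,\mathrm e^{-\rho(T+1)}/2$, and let $N$ be a positive integer. All production costs vanish, except that

$$\mathrm e^{-\rho t}p_1(t)=\beta\big(1-\cos2\pi N(t-T)\big),\qquad T\le t\le T+1 .$$

In A the plan $D$ costs nothing and is optimal. In B,

$$c(y)-c(D)=H(y)-2\pi N\beta\int_T^{T+1}\theta_1(t)\sin2\pi N(t-T)\,\mathrm dt.\tag{10}$$

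For a feasible plan, $\omega\cdot\theta$ is non-increasing on $[\tau,T+1]$. Hence (10) is at least $-CN\beta|\theta(\tau)|$.

Now build the stock $(\varepsilon/N)(\omega_2e_1+\omega_1e_2)$ before time $\tau$ and keep it. During $[T,T+1]$, add to it

$$(\varepsilon/N)(\omega_2e_1-\omega_1e_2)\sin2\pi N(t-T).$$

This plan is feasible for a small fixed $\varepsilon>0$. For it, (10) is at most $CN^{-\lambda}-\pi\varepsilon\omega_2\beta$. Take $N=\lceil C_1\beta^{-1/\lambda}\rceil$ with $C_1$ large, so that this is at most $-\varepsilon\omega_2\beta$. The optimal plan of B must then have $|\theta(\tau)|\ge C^{-1}/N$. □

We turn to the main construction.

**Theorem 5.3.** If $U$ is not a scaled polymatroid, then, for each $0<\sigma\le1$ and all large $T$,

$$E(T)\ge C^{-1}\mathrm e^{-\rho T/(\lambda+1)}.$$

*Proof.* We choose, in this order, a small $\varepsilon>0$, a large $\Lambda\ge1$, a small $\gamma\in(0,\sigma l]$, a large integer $J$, and a large integer $N$. Until the last paragraph, $C$ is independent of all five. Put

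$$V=\varepsilon\gamma g^{-J},\qquad\delta=\gamma g^{I-J},$$

where $I$ is the largest integer for which $\delta^{\lambda+1}\le\gamma V$. For large $J$ we have $I\ge1$, and $\delta\to0$ as $J\to\infty$.

(*The demand.*) Starting at time $\tau$, run the sequences of proposition 4.3 in consecutive *rounds*. Each round has a stock scale $s$ and a price scale $b=V/s$. The contracting rounds come first.

| Round | $s$ | $b$ | Duration |
|---|---|---|---|
| contracting, $j=0,\dots,I-1$ | $\delta g^{-j}$ | $\varepsilon g^{j-I}$ | $\Lambda\delta g^{-j/2}$ |
| expanding, $j=0,\dots,J-1$ | $\gamma g^{j-J}$ | $\varepsilon g^{-j}$ | $\rho^{-1}\log g$ |

Let $T$ be the time at which the last round ends. For large $J$, the contracting rounds take total time at most 1. Thus $\mathrm e^{-\rho t}$ is within constant factors of $g^{-j}$ during expanding round $j$. Moreover, at any $t<T$, the price scales of the rounds not yet completed sum to at most $C\varepsilon\mathrm e^{-\rho t}$.

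Divide each round into $r$ equal steps. During step $k$, put

$$d=\sigma v^k,\qquad w=bw^k,\qquad\nu=b\nu^k,$$

and call $sx^k$ the *nominal stock* at the end of the step. On $[0,\tau)$, put $d=w=\nu=0$.

The nominal stock starts at $\delta e_1$ and ends at $\gamma e_1$, and its value at prices $w$ is always $V$. By proposition 4.3(i), $w_i$ can jump in $(\tau,T)$ only when product $i$ is absent from the nominal stock.

After time $T$, instance A has no demand. Instance B has $d=\gamma e_1$ on $[T,T+1)$ and none later.

(*The prices.*) Define a step function $q$ on $[0,T)$ as follows, where $\Gamma$ is a constant. Its final value is $q(T-)=(\Gamma V/\gamma)\mathbf 1$. Whenever a step with price scale $b$ ends before $T$ with no nominal stock of product $i$, the component $q_i$ falls by $\Gamma b$. There are no other jumps.

Every product is absent at the end of some step of every round. Consecutive price scales differ by a factor $g$, and the last one is $gV/\gamma$. We may therefore choose $\Gamma$, depending only on the data of proposition 4.3, so that

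$$q_i\ge|w_i|+|\nu_i|\ \text{ on }[0,T),\qquad q+w\text{ is non-increasing on }[\tau,T).$$

Also $q_i(t)\le C\varepsilon\mathrm e^{-\rho t}$. Define a discounted cost $\tilde p$ and two shadow prices by the following table.

| | $[0,T)$ | $[T,T+1)$ | $[T+1,\infty)$ |
|---|---|---|---|
| $\tilde p$ | $q-\nu$ | $(q+w)(T-)$ | $0$ |
| $\xi^A$ | $q$ | $0$ | $0$ |
| $\xi^B$ | $q+w$ | $(q+w)(T-)$ | $0$ |

Fix $\varepsilon$ so small that all their components lie in $[0,\bar p\,\mathrm e^{-\rho t}]$. In each instance, with the corresponding $\xi$,

$$d(t)/\sigma\ \text{ maximizes }\ \big(\xi(t)-\tilde p(t)\big)\cdot z\ \text{ over }U.\tag{11}$$

During the rounds this is proposition 4.3(ii). At other times either $\xi=\tilde p$, or else $\xi\le\tilde p$ and $d=0$.

All jumps of $\xi^A$ and $\xi^B$ are downward, except that $\xi^B$ jumps by $w(\tau)$ at $\tau$. Since $|w(\tau)|\le CV/\delta$, integration by parts gives, for every feasible plan,

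$$\int_0^\infty\xi^A\cdot\theta'\,\mathrm dt\ge0,\qquad\int_0^\infty\xi^B\cdot\theta'\,\mathrm dt\ge-\frac{CV}{\delta}|\theta(\tau)|.\tag{12}$$

(*Removing the spare capacity.*) We use the standard device of chattering. Let $\chi_N(t)$ be 1 when the fractional part of $Nt$ is less than $\sigma$, and 0 otherwise. Put $p=\mathrm e^{\rho t}\tilde p$ where $\chi_N=1$, and $p=\bar p\mathbf 1$ elsewhere.

Now make $p$ continuous, with values in $[0,\bar p]^n$, by altering it on a set of measure at most $1/N$. The alteration changes the cost of any plan by at most $C/N$. This completes the definition of the two instances. Below, $o(1)$ refers to $N\to\infty$ with everything else fixed.

Before the alteration, (11) and the bound $\xi_i\le\bar p\,\mathrm e^{-\rho t}$ give

$$\mathrm e^{-\rho t}p\cdot z\ge\xi\cdot z+(\chi_N/\sigma)(\tilde p-\xi)\cdot d,\qquad z\in U.$$

The functions $\chi_N/\sigma$ converge weakly to 1. With $c^0=\int_0^\infty\tilde p\cdot d\,\mathrm dt$, we thus have, uniformly over feasible plans,

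$$c(y)\ge c^0+H(y)+\int_0^\infty\xi\cdot\theta'\,\mathrm dt-o(1).\tag{13}$$

Conversely, let $y$ be a feasible plan whose rate $z$ is a step function with values in $\sigma U$, vanishing outside $[\tau/2,T+1]$. The rate $\chi_Nz/\sigma$ lies in $U$, and its integral differs from $y$ by $o(1)$ uniformly. Making $o(1)$ of each product during $[0,\tau/2]$ restores feasibility. Hence

$$c^*\le c^0+H(y)+\int_0^\infty\tilde p\cdot\theta'\,\mathrm dt+o(1).\tag{14}$$

(*Instance A.*) Apply (14) to $y=D$, and apply (12) and (13) to the optimal plan. We get $H(y^*)=o(1)$. The inventory is $L$-Lipschitz and $D(\tau)=0$, so $y^*(\tau)=o(1)$.

(*Instance B.*) We exhibit a plan that carries almost all of the nominal stock. Make $\delta e_1$ at rate $\sigma le_1$ just before time $\tau$.

For a step with stock scale $s$ and duration $t_*$, put $\alpha=s/(\sigma t_*)$. From the table of rounds, these numbers sum to at most $C(\Lambda^{-1}+\gamma)$. Take $\Lambda$ large and $\gamma$ small enough that proposition 4.3(iii) applies to each of them and $K\sum\alpha\le1/8$.

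Suppose that step $k$ of a round begins with inventory $\phi sx^{k-1}$, where $0<\phi\le1$. Produce at the rate

$$z=\sigma(v^k+\phi\alpha f_\alpha^k),$$

which lies in $\sigma U$ by convexity. The inventory moves linearly to $\phi(1-K\alpha)sx^k$, and $\nu\cdot\theta'=0$ during the step. At time $T$ the inventory is therefore $\phi_T\gamma e_1$ with $\phi_T\ge7/8$. Finally, produce at rate $(1-\phi_T)\gamma e_1$ on $[T,T+1)$.

For this plan, $q_i$ jumps only when $\theta_i=0$. Consequently,

$$\int_0^\infty\tilde p\cdot\theta'\,\mathrm dt=q(T-)\cdot\theta(T)-(q+w)(T-)\cdot\theta(T)=-\phi_TV\le-\tfrac78V .$$

The build-up and the contracting rounds have holding cost at most $C\Lambda\delta^{\lambda+1}$. The remaining holding cost is at most

$$C\sum_{j=0}^Jg^{-j}(\gamma g^{j-J})^\lambda\le C\gamma^\lambda g^{-J}.$$

Thus $H(y)\le C(\Lambda\gamma+\gamma^{\lambda-1}/\varepsilon)V$, which is at most $V/4$ when $\gamma$ is small enough.

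By (14), $c^*\le c^0-\tfrac58V+o(1)$. By (12) and (13),

$$c^*\ge c^0-\frac{CV}\delta|y^*(\tau)|-o(1).$$

Hence $|y^*(\tau)|\ge C^{-1}\delta$ for large $N$.

(*Conclusion.*) The two instances show that $E(T)\ge C^{-1}\delta$. By the choice of $I$,

$$\delta\ge g^{-1}(\varepsilon\gamma^2g^{-J})^{1/(\lambda+1)}.$$

The constants $\varepsilon,\Lambda,\gamma$ do not depend on $J$, and $T\ge J\rho^{-1}\log g$. Given a large $T'$, take $J=\lceil\rho T'/\log g\rceil$. Then $E(T')\ge E(T)\ge C^{-1}\mathrm e^{-\rho T'/(\lambda+1)}$. □

## 6. An application to finite algorithms

A *procedure of tolerance* $\delta$ is a deterministic rule that knows the fixed parameters and reads the instance on $[0,1],[0,2],\dots$. At an index that may depend on what it has read, it stops and returns a function within $\delta$ of $y^*$ on $Q$. It must do so for every instance, and its computations are unrestricted. Let $m_{\rm opt}(\delta)$ be the least worst-case stopping index of such a procedure.

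**Theorem 6.1.** Under the assumptions of section 2, let $\kappa$ be given by table 1. Then

$$C^{-1}\mathrm e^{-\rho T/\kappa}\le E(T)\le C\mathrm e^{-\rho T/\kappa}$$

for all large $T$, and

$$m_{\rm opt}(\delta)=\frac\kappa\rho\log\frac1\delta+O(1),\qquad\delta\to0 .$$

In particular, $m_{\rm stop}(\delta)-m_{\rm opt}(\delta)$ stays bounded as $\delta\to0$ if and only if $U$ is not a scaled polymatroid.

*Proof.* By (1) and theorem 3.3, $\|y^*-y_m^*\|_Q\le C\mathrm e^{-\rho m/\kappa}$ for every instance. Instances that agree on $[0,T]$ have the same $y^*_{\lfloor T\rfloor}$ on $Q$. This gives the upper bounds on both $E$ and $m_{\rm opt}$.

The lower bounds on $E$ are propositions 5.1 and 5.2 and theorem 5.3. A procedure that always stops by index $m$ returns the same function on any two instances that agree on $[0,m]$. Hence $E(m)\le2\delta$, which gives the lower bound on $m_{\rm opt}$. The last claim follows from theorem 2.2. □

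**Example 6.2** (Quadratic holding costs). Let $\lambda=2$. For one product, $m_{\rm stop}/m_{\rm opt}\to3$. For two products sharing one resource, $z_1+z_2\le1$, the limit is 3 if $\sigma<1$ and $3/2$ if $\sigma=1$. For the two resources of example 4.1, the limit is 1, however small $\sigma$ is.

**Remarks.** (i) Assumption 1 cannot be weakened to the cumulative condition $D(t)\le Mt$ of [12, section 5]. Take $U=[0,M]$. Compare $D=0$ with the demand that is zero on $[0,T]$ and equals $Mt$ afterward. The optimal plan for the first is $0$, while the only feasible plan for the second is $Mt$. Since $T$ is arbitrary, no procedure of tolerance less than $M\tau/2$ exists for that class.

The tail estimate in [12, section 5] bounds $|c-c_m|$, but in that generality it does not bound $c^*-c_m^*$, because $X_m$ is larger than $X$. Theorems 4.6 and 4.7 of [12] assume $a_m\ge c^*-c_m^*$ and are unaffected.

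(ii) Theorem 6.1 concerns the worst case, and the Stopping Rule may halt much earlier on a particular instance. The examples in proposition 5.2 and theorem 5.3 use costs that vary rapidly when $T$ is large, as the hypotheses of [12] permit. We do not determine $\kappa$ under a common Lipschitz bound on the costs. Nor do we determine it for $1<\lambda<2$, although the proofs in section 5 need only $\lambda>1$.
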